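# Reachability Determines the Worst-Case Overtaking Error in Deterministic Discrete Time Infinite Horizon Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic, non-stationary infinite horizon optimization with compact state and action spaces and continuous data. Schochetman and Smith showed that bounded time reachability makes every efficient solution overtaking optimal when the discounted period costs tend to zero. We prove that bounded time reachability is necessary, as well as sufficient, for overtaking optima to exist under all such costs. More generally, fix any non-summable sequence of bounds on the period costs. We define a number $D\in[0,\infty]$ from these bounds and the reachability relation alone. For every cost sequence within the bounds, some strategy is overtaking optimal up to an error of $D$. For a generic such cost sequence, no strategy has a smaller error. Thus overtaking optima exist either for all costs in the class or only for a meager set of them. We also find the best possible rate of approach to the finite horizon optimal values, and the exact conditions under which efficiency, weakly overtaking optimality and overtaking optimality coincide throughout the class.

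## 1. Introduction

When every feasible sequence of decisions has infinite total cost, strategies must be compared through their partial sums. The overtaking criterion of von Weizsäcker (1965) and Gale (1967) asks for a strategy whose partial sums are asymptotically no larger than those of any competitor. Such a strategy often fails to exist. The classical existence theorems rely on stationarity and convexity; see Brock and Haurie (1976), Leizarowitz (1985) and Carlson et al. (1991).

Schochetman and Smith (2005a) replaced these assumptions by conditions on the dynamics. A strategy is *efficient* if it reaches each of its own states at least cost, a notion going back to Halkin (1974). Their main theorem says that efficient strategies are overtaking optimal under *total cost reachability* (TCR). This holds, in particular, if the discounted period costs tend to zero and the system has *bounded time reachability* (BTR). Existence of an overtaking optimum then follows from a separate continuity hypothesis, which ensures that efficient strategies exist; see also Schochetman and Smith (2005b). The closest later work known to us is Zaslavski (2010), which obtains overtaking optimal programs for time-dependent, non-concave problems on a compact metric space. All of these are sufficient conditions. We know of no earlier converse.

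This paper gives conditions that are both necessary and sufficient, and measures what is lost when they fail. Suppose the discounted cost in period $j$ lies between $0$ and $a_j$, where $\sum a_j=\infty$. Let $d_N(y,x)$ be the least sum of the $a_j$ over a time interval around $N$ in which the system can be steered from strategy $y$ to strategy $x$. Put $D_N=\sup_{x,y}d_N(y,x)$ and $D=\limsup_N D_N$. In the full model of Schochetman and Smith, without their additional continuity hypothesis, we prove the following.

- The least overtaking error is at most $D$ for every cost sequence within the bounds, and equals $D$ for a generic one. Hence overtaking optima exist for all these costs if and only if $D=0$ (Theorem 5.3).
- Some strategy is within $D_N$ of the $N$-horizon optimal value for all $N$ at once. When $D=0$, this bound cannot be improved over the class by any constant factor (Theorems 5.3 and 5.4).
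- The worst overtaking and weak overtaking errors of efficient strategies are given by pairwise versions of $D$ (Theorem 5.5).
- Overtaking optima exist for all costs tending to zero if and only if (BTR) holds. If it fails, then for a generic such cost every strategy has infinite overtaking error (Theorem 6.1).

The upper bounds refine the splicing argument of Schochetman and Smith. They also use the familiar device of taking limits of finite horizon optima, which we know in this setting from Zaslavski's work on vanishing utilities. The main contribution is the matching lower bounds. These concern classes of costs: an individual cost sequence may have an overtaking optimum without any reachability.

Section 2 describes the model and section 3 the criteria. Section 4 introduces the reachability gaps and proves the upper bounds. Section 5 shows that these bounds are exact. Section 6 treats vanishing costs, gives examples and summarizes the results. Theorem numbers quoted from Schochetman and Smith (2005a) refer to the preprint of September 25, 2004.

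## 2. Problem Formulation

We use the model of Schochetman and Smith (2005a, section 2). Let $S_0=\{s_0\}$. For each period $j\ge1$ we are given:

- non-empty compact metric spaces $S_j$ of states and $Y_j$ of decisions;
- a closed set $F_j\subseteq S_{j-1}\times Y_j$ of feasible pairs, which projects onto $S_{j-1}$;
- a continuous transition function $f_j$ from $F_j$ onto $S_j$.

A *strategy* is a sequence $x\in\prod_jY_j$ for which the recursion $s_0(x)=s_0$, $s_j(x)=f_j(s_{j-1}(x),x_j)$ is defined for all $j$. The set $X$ of strategies is non-empty, compact and metrizable, and each map $s_j:X\to S_j$ is continuous and onto.

Let $K\le L$, $s\in S_K$ and $t\in S_L$. We say that $s$ *reaches* $t$, and write $s\rightsquigarrow t$, if some $z\in X$ has $s_K(z)=s$ and $s_L(z)=t$.

**2.1 Lemma.** *The relation $\rightsquigarrow$ is transitive, and it is closed in each $S_K\times S_L$. If $s_K(y)\rightsquigarrow s_L(x)$, then some strategy agrees with $y$ through period $K$ and with $x$ after period $L$.*

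*Proof.* The relation is the image of the compact set $X$ under $(s_K,s_L)$. The other claims hold because two strategies may be spliced at any time when their states agree. $\square$

Feasibility is checked period by period, so infinitely many successive splices also produce a strategy.

A *cost sequence* is a sequence $c=(c_j)$ of continuous functions $c_j:F_j\to[0,\infty)$. Any discount factor is absorbed into $c_j$. We write $\|c_j\|$ for the supremum norm, and
$$C_N(x)=\sum_{j=1}^Nc_j(s_{j-1}(x),x_j),\qquad C_N^*=\min_{x\in X}C_N(x).$$

A *cost bound* is a sequence $a=(a_j)$ of non-negative numbers with $\sum_ja_j=\infty$. (Under summable bounds the total cost is continuous on $X$ and attains its minimum.) We do not require $a_j\to0$. Put
$$A(K,L)=\sum_{j=K+1}^La_j .$$

We use two classes of cost sequences:
$$\mathcal C(a)=\{c:\|c_j\|\le a_j\ \ \forall j\},\qquad \mathcal C_0=\{c:\|c_j\|\to0\}.$$
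The first carries the product of the supremum norm topologies, and the second the metric $\sup_j\|c_j-c_j'\|$. Both are completely metrizable. A property is *generic* in a class if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

## 3. Optimality Criteria

Fix a cost sequence. The *overtaking error* and the *weak overtaking error* of $x\in X$ are
$$E(x)=\sup_{y\in X}\limsup_N\,[C_N(x)-C_N(y)],\qquad E^w(x)=\sup_{y\in X}\liminf_N\,[C_N(x)-C_N(y)].$$
They satisfy
$$0\le E^w(x)\le E(x)\le\limsup_N\,[C_N(x)-C_N^*].\tag{3.1}$$

**Overtaking and Weakly Overtaking Optimality:** The strategy $x$ is *overtaking optimal* if $E(x)=0$, and *weakly overtaking optimal* if $E^w(x)=0$.

**Efficiency:** The strategy $x$ is *efficient* if $C_N(x)\le C_N(y)$ whenever $s_N(y)=s_N(x)$.

Denote the three sets of optimal strategies by $X^o$, $X^w$ and $X^e$. Then
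$$X^o\subseteq X^w\subseteq X^e .$$
The second inclusion is due to Halkin (1974). It holds because a cheaper route to $s_N(x)$, followed by $x$, keeps a fixed advantage over $x$ forever.

If the last term of (3.1) is zero, then $x$ overtakes all competitors uniformly; compare Carlson (1990).

## 4. Reachability Conditions

We first state the two conditions of Schochetman and Smith (2005a) in our notation.

**Bounded Time Reachability (BTR):** There is an integer $R$ such that $s_K(y)\rightsquigarrow s_{K+R}(x)$ for all $x,y\in X$ and $K\ge1$.

**Total Cost Reachability (TCR):** For all $x,y\in X$ and $\epsilon>0$, and all sufficiently large $N$, there are $K\le N$ and $z\in X$ with $s_K(z)=s_K(y)$, $s_N(z)=s_N(x)$ and $C_N(z)-C_K(z)<\epsilon$.

We allow the steering to take place on both sides of time $N$. A *link from $y$ to $x$ across $N$* is a pair $(K,L)$ with $0\le K\le N\le L$ and $s_K(y)\rightsquigarrow s_L(x)$. The pair $(0,N)$ is always a link. Given a cost bound $a$, the *weight* of the link is $A(K,L)$.

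**Reachability Gaps:** Let $d_N(y,x)$ be the least weight of a link from $y$ to $x$ across $N$. The minimum exists because $\sum a_j=\infty$. Put
$$D_N=\sup_{x,y}d_N(y,x),\qquad D=\limsup_ND_N,$$
$$d^+=\sup_{x,y}\limsup_Nd_N(y,x),\qquad d^-=\sup_{x,y}\liminf_Nd_N(y,x).$$

Thus $d^-\le d^+\le D$. We shall often use the following observation, for $T\le N\le T'$:
$$\text{if }A(T,N)>r\text{ and }A(N,T')>r,\text{ then links across }N\text{ of weight}\le r\text{ have }T<K\le L<T'.\tag{4.1}$$

For a single cost sequence $c$, let $d_N^c(y,x)$ be the infimum of $C_L(z)-C_K(z)$ over all $K\le N\le L$ and all $z\in X$ with $s_K(z)=s_K(y)$ and $s_L(z)=s_L(x)$. Then $d_N^c\le d_N$ for $c\in\mathcal C(a)$. Also, (TCR) implies that $d^c_N(y,x)\to0$ for each pair. Part (i) below therefore contains Theorem 4.3 of Schochetman and Smith (2005a), on the overtaking optimality of efficient strategies.

**4.1 Theorem.** *Let $c$ be any cost sequence.*

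*(i) If $x$ is efficient, then $C_N(x)-C_N(y)\le d^c_N(y,x)$ for all $y$ and $N$.*

*(ii) For each $M$ let $x^M$ minimize $C_M$, and let $x$ be the limit of a subsequence of $(x^M)$. Then $C_N(x)-C_N^*\le\sup_{u,v\in X}d^c_N(v,u)$ for all $N$.*

*Proof.* Take $K,L,z$ as in the definition of $d_N^c(y,x)$. Let $w$ follow $y$ through period $K$, then $z$ through period $L$, and then $x$. Since costs are non-negative,
$$C_L(w)\le C_N(y)+C_L(z)-C_K(z).$$
If $x$ is efficient, then $C_N(x)\le C_L(x)\le C_L(w)$. This proves (i).

For (ii), make the same construction with $x^M$ in place of $x$, where $M\ge N$. If $L\le M$, then $w$ and $x^M$ have the same costs after period $L$, so $C_N(x^M)\le C_L(x^M)\le C_L(w)$. If $L>M$, then $C_N(x^M)\le C_M(x^M)\le C_M(w)\le C_L(w)$. Hence
$$C_N(x^M)\le C_N(y)+d^c_N(y,x^M).$$
Let $y$ minimize $C_N$, bound the last term by its supremum, and pass to the limit using the continuity of $C_N$. $\square$

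The lower bounds need some information about the structure of the system.

**4.2 Lemma.** *Let $a$ be a cost bound.*

*(i) If $D<\infty$, then for each $T$ there is $T^+>T$ such that every state of $S_T$ reaches every state of $S_{T^+}$.*

*(ii) Suppose $D=\infty$, but $\sup_Nd_N(y,x)<\infty$ for every pair $x,y$. Then each state reaches $s_L(x)$, for each $x\in X$ and all sufficiently large $L$. However, there are $K_0$ and $\bar s\in S_{K_0}$ such that, for every $L\ge K_0$, some state of $S_L$ is not reached from $\bar s$.*

*Proof.* (i) Choose $N$ with $D_N<D+1<A(T,N)$, and $T^+$ with $A(N,T^+)>D+1$. By (4.1) and transitivity, $s_T(y)\rightsquigarrow s_{T^+}(x)$ for all $x,y$.

(ii) Write a given state as $s_T(y)$. For large $N$ we have $d_N(y,x)<A(T,N)$, so a link of least weight has $K>T$. This proves the first claim.

Suppose the second claim fails. Then every state reaches all of $S_L$ for some $L$, and hence for all larger $L$. We build two strategies $x,y$ in stages.

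At stage $k$, suppose both are defined through period $T$. Choose $T_1\ge T$ such that both current states reach all of $S_{T_1}$. Since $D=\infty$, there are $N$ and $x',y'$ with $A(T_1,N)>k$ and $d_N(y',x')>k$. Choose $T_2$ with $A(N,T_2)>k$. Extend $x$ and $y$ through period $T_2$ so that their states at times $T_1,\dots,T_2$ are those of $x'$ and $y'$, respectively.

By (4.1), a link from $y$ to $x$ across $N$ of weight at most $k$ would be a link from $y'$ to $x'$. Hence $d_N(y,x)>k$. The completed pair has $\sup_Nd_N(y,x)=\infty$, a contradiction. $\square$

## 5. Necessity of the Reachability Conditions

Throughout this section $a$ is a fixed cost bound. The basic construction turns a large gap $d_N(y,x)$ into a finite block of costs. There is a saving near $y$ before time $N$ and a saving near $x$ after time $N$, and no strategy can collect both in full.

**5.1 Lemma.** *Let $x,y\in X$ and $T<N$. Suppose $0<g\le h<d_N(y,x)$ and $A(T,N)\ge g$. Then there are $L>N$ and continuous costs $0\le\hat c_j\le a_j$, for $T<j\le L$, with the following properties. Write the cost of $z\in X$ over the periods $(T,N]$ as $g-P(z)$, and over the periods $(T,L]$ as $g+\lambda(z)$. Then $P(z)$ and $\lambda(z)$ depend only on $s_T(z),\dots,s_L(z)$, and*
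$$0\le P(z)\le g,\qquad \lambda(z)\ge\Big(\frac hg-1\Big)P(z),\qquad\forall z\in X,\tag{5.1}$$
$$P(x)=\lambda(x)=0,\qquad P(y)=g,\qquad\lambda(y)=h-g.\tag{5.2}$$

*Proof.* Let $K$ be the largest integer with $A(K,N)\ge g$, so that $T\le K<N$. Let $L$ be the smallest integer with $A(N,L)\ge h$. Put $b_j=a_j$ for $K+1<j<L$. Choose $b_{K+1}\in(0,a_{K+1}]$ and $b_L\in(0,a_L]$ so that
$$\sum_{j=K+1}^Nb_j=g,\qquad\sum_{j=N+1}^Lb_j=h .$$

Consider the finitely many pairs $(p,q)$ with $K<p\le N\le q<L$ and $A(p,q)\le h$. For each of them, $s_p(y)$ does not reach $s_q(x)$, because $d_N(y,x)>h$. By Lemma 2.1 the same is true of all sufficiently nearby states. We may therefore choose continuous functions $\varphi_p:S_p\to[0,1]$, for $K<p\le N$, and $\psi_q:S_q\to[0,1]$, for $N\le q<L$, such that $\varphi_p(s_p(y))=\psi_q(s_q(x))=1$ and, for every $z\in X$,
$$\varphi_p(s_p(z))>0,\ \ \psi_q(s_q(z))>0,\ \ p\le q\quad\Longrightarrow\quad A(p,q)>h.\tag{5.3}$$

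Set $\varphi_p=0$ for $p>N$ and $\psi_q=0$ for $q<N$. Let $\hat c_j=0$ for $T<j\le K$, and for $K<j\le L$ let
$$\hat c_j(s,u)=b_j\,\big[1-\varphi_j(f_j(s,u))\big]\,\big[1-\psi_{j-1}(s)\big].\tag{5.4}$$
Then $\lambda=h-P-Q$, where
$$P(z)=\sum_{p=K+1}^Nb_p\varphi_p(s_p(z))\in[0,g],\qquad Q(z)=\sum_{q=N}^{L-1}b_{q+1}\psi_q(s_q(z))\in[0,h].$$

We claim that
$$\frac{P(z)}g+\frac{Q(z)}h\le1,\qquad\forall z\in X.\tag{5.5}$$
This is clear if $P(z)=0$ or $Q(z)=0$. Otherwise, let $p$ be the last index with $\varphi_p(s_p(z))>0$, and $q$ the first index with $\psi_q(s_q(z))>0$. In the periods $p<j\le q$ we have $b_j=a_j$, and $z$ saves nothing. Hence $P(z)\le g-A(p,N)$ and $Q(z)\le h-A(N,q)$. Since $g\le h$, the left side of (5.5) is at most $2-A(p,q)/h$. This is less than $1$ by (5.3).

Inequality (5.5) gives (5.1). Since $P(y)=g$ and $Q(x)=h$, it also gives $Q(y)=P(x)=0$, and (5.2) follows. $\square$

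We call this block of costs a *window* starting at $T$. A strategy *follows $x$ in the window* if it has the same states as $x$ at times $T,\dots,L$.

The next result supplies finite blocks of costs whose repeated appearance, even approximately, defeats every strategy. Put $B(T)=A(0,T)+T$.

**5.2 Proposition.** *Suppose $D>0$. To each pair of integers $T\ge k\ge1$ one can assign a* pattern, *consisting of an integer $T'>T$ and continuous costs $0\le\hat c_j\le a_j$ for $T<j\le T'$, so that the following holds. Let $\mathcal O_k$ be the set of cost sequences $c$ such that, for some $T\ge k$, the pattern assigned to $(T,k)$ satisfies*
$$\sum_{j\le T}\|c_j\|<B(T),\qquad\sum_{T<j\le T'}\|c_j-\hat c_j\|<2^{-k}.\tag{5.6}$$
*If $c\in\bigcap_k\mathcal O_k$, then $E(z)\ge D$ for every $z\in X$.*

*Proof.* There are three cases. In each we first define the patterns. We then fix $c\in\bigcap_k\mathcal O_k$ and $z\in X$, and select for each $k$ one $T\ge k$ satisfying (5.6).

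Two consequences of (5.6) are used throughout. The costs of two strategies through period $T$ differ by less than $B(T)$. Also, over any part of the pattern, replacing $\hat c$ by $c$ changes the cost difference of two strategies by less than $2^{1-k}\le1$.

**Case 1: some pair has $\sup_Nd_N(y,x)=\infty$.** Fix this pair. Let $g=2(B(T)+k)$ and $h=2g$. Choose $N$ with $A(T,N)\ge g$ and $d_N(y,x)>h$. The pattern is the window of Lemma 5.1, with $T'=L$.

By (5.1) and (5.2),
$$C_N(z)-C_N(y)\ge g-P(z)-B(T)-1,\qquad C_L(z)-C_L(x)\ge P(z)-B(T)-1 .$$
One of the two right sides is at least $k-1$. The same alternative occurs for infinitely many $k$, and $L>N>k$. Hence $E(z)=\infty$.

**Case 2: $D=\infty$, but every pair has $\sup_Nd_N(y,x)<\infty$.** Take $\bar s\in S_{K_0}$ from Lemma 4.2(ii). For $j\ge K_0$, let $Z_j\subseteq S_j$ be the closed set of states reached from $\bar s$. Fix any $y\in X$.

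To define the pattern, let $T_1=\max(T,K_0)$ and choose $T_2$ with $A(T_1,T_2)\ge B(T)+k$. Choose $v\in X$ with $s_{T_2}(v)\notin Z_{T_2}$. Then $s_j(v)\notin Z_j$ for $T_1<j\le T_2$. For these $j$, let $\hat c_j=a_j\,\chi_j\circ f_j$, where $\chi_j:S_j\to[0,1]$ is continuous, equals $1$ on $Z_j$ and vanishes at $s_j(v)$.

By Lemma 4.2(ii), there is $T_3\ge T_2$ with $s_{T_2}(v)\rightsquigarrow s_{T_3}(y)$. Choose $N$ and $T'$ with $A(T_3,N)>k$ and $A(N,T')>k$. All other costs in the pattern are zero.

For all sufficiently large $k$, we have $s_j(z)\in Z_j$ for every $j\ge k$, and $d_N(y,z)\le k$. By (4.1),
$$s_{T_2}(v)\rightsquigarrow s_{T_3}(y)\rightsquigarrow s_{T'}(z).$$
Let $w$ agree with $v$ through period $T_2$ and with $z$ after period $T'$. Under $\hat c$, the strategy $z$ pays $A(T_1,T_2)$ in the pattern and $w$ pays nothing. Thus $C_M(z)-C_M(w)\ge k-1$ for every $M\ge T'$. Since $k$ can be arbitrarily large, $E(z)=\infty$.

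**Case 3: $0<D<\infty$.** Put
$$\theta=2^{-k},\qquad h=(1-\theta)D,\qquad g=\frac h{1+\theta},\qquad n=k4^k .$$
The pattern contains $n$ windows. Let $L_0=T$. Given $L_{i-1}$, take $L_{i-1}^+$ from Lemma 4.2(i). Choose $N_i$ and $x^i,y^i$ with $A(L_{i-1}^+,N_i)\ge g$ and $d_{N_i}(y^i,x^i)>h$. Lemma 5.1 gives a window from $L_{i-1}^+$ to some $L_i$, with functions $P_i$ and $\lambda_i\ge\theta P_i$. Let $T'=L_n^+$, and let the costs outside the windows be zero.

By construction, a strategy can start from any state at time $T$, follow either $x^i$ or $y^i$ in each window, and arrive at any state at time $T'$.

Suppose first that, for infinitely many $k$, we have $P_i(z)>\theta$ for all $i$. For such a $k$,
$$\sum_{i=1}^n\lambda_i(z)\ge n\theta^2=k .$$
Let $w$ agree with $z$ outside this one pattern, and follow $x^i$ in each of its windows. Then $C_M(z)-C_M(w)\ge k-1$ for all $M\ge T'$. Hence $E(z)=\infty$.

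Otherwise, every sufficiently large $k$ has an index $i(k)$ with $P_{i(k)}(z)\le\theta$. Given $k_0$, choose an infinite set $I$ of such integers $k\ge k_0$ whose patterns occupy disjoint time intervals. This is possible because $T\ge k$. Let $w$ agree with $z$ outside these patterns. In pattern $k\in I$, let $w$ follow $y^{i(k)}$ in window $i(k)$, and $x^i$ in every other window $i$.

Under $\hat c$, the whole of pattern $k$ costs $ng+\theta g$ for $w$ and at least $ng$ for $z$. Under $c$, it therefore costs $w$ at most $(D+2)2^{-k}$ more than it costs $z$.

Now consider only the part of pattern $k$ up to time $N=N_{i(k)}$. Under $\hat c$, it costs $(i(k)-1)g$ for $w$ and at least $i(k)g-\theta$ for $z$. Adding the effect of the earlier patterns, we obtain
$$C_N(z)-C_N(w)\ge g-3\theta-(D+2)\sum_{l\ge k_0}2^{-l}.$$
As $k\to\infty$ in $I$, we have $N\to\infty$, $g\to D$ and $\theta\to0$. Thus $E(z)\ge D-(D+2)2^{1-k_0}$. Since $k_0$ is arbitrary, $E(z)\ge D$. $\square$

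We can now prove the main result.

**5.3 Theorem.** *Let $a$ be any cost bound.*

*(i) For every $c\in\mathcal C(a)$ there is $x\in X$ with $C_N(x)-C_N^*\le D_N$ for all $N$. In particular, $E(x)\le D$.*

*(ii) For generic $c\in\mathcal C(a)$,*
$$\min_{x\in X}E(x)=D .$$

*Consequently, if $D=0$, then every $c\in\mathcal C(a)$ has an overtaking optimum. If $D>0$, then the cost sequences having one form a meager subset of $\mathcal C(a)$.*

*Proof.* Part (i) follows from Theorem 4.1(ii), the compactness of $X$ and (3.1). It gives (ii) when $D=0$.

Let $D>0$. The set $\mathcal O_k\cap\mathcal C(a)$ is open, since for each $T$ the inequalities (5.6) are strict and involve finitely many coordinates. It is also dense. Indeed, given $c\in\mathcal C(a)$ and any $T\ge k$, we may substitute the pattern for $c$ in the periods $(T,T']$. The result lies in $\mathcal O_k\cap\mathcal C(a)$ and agrees with $c$ through period $T$. Now apply Proposition 5.2 and part (i). $\square$

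In particular, if every cost sequence in $\mathcal C(a)$ has an overtaking optimum, then every one has a uniformly overtaking optimum, with the common rate $D_N$. This rate is exact.

**5.4 Theorem.** *Suppose $D=0$, and $D_N>0$ for infinitely many $N$. Then there are $c\in\mathcal C(a)$ and $N_k\to\infty$, with $D_{N_k}>0$, such that*
$$\liminf_k\frac{C_{N_k}(z)-C^*_{N_k}}{D_{N_k}}\ge1,\qquad\forall z\in X .$$

*Proof.* Let $L_0=0$. Given $L_{k-1}$, choose $N_k$ with $0<D_{N_k}\le A(L_{k-1}^+,N_k)$. Put $h_k=\frac k{k+1}D_{N_k}$ and $g_k=\frac k{k+1}h_k$, and choose $x^k,y^k$ with $d_{N_k}(y^k,x^k)>h_k$. Lemma 5.1 gives a window from $L_{k-1}^+$ to some $L_k$. Let $c$ consist of these windows, with zero costs elsewhere.

Some strategy follows $x^i$ in each window $i<k$ and $y^k$ in window $k$. Hence $C^*_{N_k}\le\sum_{i<k}g_i$, and
$$C_{N_k}(z)-C_{N_k}^*\ge\sum_{i<k}\lambda_i(z)+g_k-P_k(z).$$
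If some $\lambda_i(z)$ is positive, the right side is eventually bounded below by a positive constant, while $D_{N_k}\to0$. Otherwise, (5.1) gives $P_k(z)=0$ for all $k$. The right side is then $g_k$, and $g_k/D_{N_k}\to1$. $\square$

We turn from existence to the comparison of the criteria.

**5.5 Theorem.** *Let $a$ be any cost bound. With suprema taken over all $c\in\mathcal C(a)$ and the indicated strategies,*
$$\sup_{c,\ x\in X^e}E(x)=\sup_{c,\ x\in X^w}E(x)=d^+,\qquad\sup_{c,\ x\in X^e}E^w(x)=d^- .$$

*Proof.* The upper bounds follow from Theorem 4.1(i) and $X^w\subseteq X^e$. The zero cost sequence shows that each supremum is at least $0$.

Let $0<g<\limsup_Nd_N(y,x)$. Apply Lemma 5.1 repeatedly to this pair with $h=g$, starting each window where the previous one ends. This defines $c\in\mathcal C(a)$ and times $N_1<L_1<N_2<\cdots$. In each window, $\lambda\ge0$ and $\lambda(x)=\lambda(y)=0$. Thus $x$ minimizes every $C_{L_k}$, so $x\in X^w$. Moreover, $C_{N_k}(x)-C_{N_k}(y)=g$, so $E(x)\ge g$. This proves the first two equalities.

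Next let $0<g<\liminf_Nd_N(y,x)$. Choose $N$ such that $d_M(y,x)>g$ for all $M\ge N$. In particular, $A(0,N)>g$. Define $K$ and $b_{K+1},\dots,b_N$ as in the proof of Lemma 5.1, and put $b_j=a_j$ for $j>N$.

Consider all pairs $(p,q)$ with $K<p\le q$, $q\ge N$ and $A(p,q)\le g$. For each of them, $s_p(y)$ does not reach $s_q(x)$, since otherwise $(p,q)$ would be a link across $\max(p,N)$ of weight at most $g$. Because $\sum a_j=\infty$, each integer occurs in only finitely many such pairs. We can therefore choose $\varphi_p$ for all $p>K$, and $\psi_q$ for all $q\ge N$, as before, so that (5.3) holds with $h=g$. Put $\psi_q=0$ for $q<N$. Let $c_j=0$ for $j\le K$, and define $c_j$ by (5.4) for all $j>K$.

The strategy $y$ pays nothing. The strategy $x$ pays at most $g$ in total, and nothing after period $N$. We claim that
$$M\ge N,\ \ s_M(z)=s_M(x)\quad\Longrightarrow\quad C_M(z)\ge g .$$
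Let $q\le M$ be the first index with $\psi_q(s_q(z))>0$. If $\varphi_p(s_p(z))=0$ for all $K<p\le q$, then $z$ pays $g$ in the periods $(K,N]$. Otherwise, let $p\le q$ be the last index with $\varphi_p(s_p(z))>0$. Then $z$ pays $A(p,q)>g$ in the periods $(p,q]$. This proves the claim.

It follows that $C_M(x)=g$ and that $x$ reaches $s_M(x)$ at least cost, for every $M\ge N$. A cheaper route to an earlier state of $x$ would extend to a cheaper route to $s_N(x)$. Hence $x$ is efficient, and comparison with $y$ gives $E^w(x)\ge g$. $\square$

**5.6 Corollary.** *If every $c\in\mathcal C(a)$ has an efficient strategy, then $D=d^+$.*

*Proof.* Take $c$ as in Theorem 5.3(ii), and let $x$ be efficient for $c$. Then $D\le E(x)\le d^+\le D$. $\square$

Efficient strategies exist for all costs when the $S_j$ are finite. More generally, they exist when the set of $N$-period feasible strategies ending at $s$ depends continuously on $s\in S_N$, for each $N$ (Schochetman and Smith (2005a), Theorem 3.4 and Corollary 3.5). For such systems, the pairwise condition $d^+=0$ is necessary and sufficient for overtaking optima to exist throughout $\mathcal C(a)$.

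## 6. Vanishing Costs

We now consider all costs tending to zero, the setting of the main result of Schochetman and Smith.

**6.1 Theorem.** *(i) If (BTR) holds with constant $R$, then every $c\in\mathcal C_0$ has an overtaking optimal strategy $x$ satisfying*
$$C_N(x)-C_N^*\le\sum_{j=N+1}^{N+R}\|c_j\|,\qquad\forall N\ge1 .$$

*(ii) If (BTR) fails, then for generic $c\in\mathcal C_0$ we have $E(x)=\infty$ for every $x\in X$.*

*(iii) We have $X^e=X^o$ for every $c\in\mathcal C_0$ if and only if (BTR) holds with $R$ allowed to depend on the pair $x,y$.*

*Proof.* If $(N,N+R)$ is a link from $y$ to $x$, then $d_N^c(y,x)\le\sum_{j=N+1}^{N+R}\|c_j\|$. Theorem 4.1 now gives (i) and the "if" part of (iii).

Suppose (BTR) fails. For each $k\ge1$ there are $K_k$ and $x^k,y^k$ such that $s_{K_k}(y^k)$ does not reach $s_{K_k+2k}(x^k)$. Define
$$a_j=\max\Big(\{1/j\}\cup\{k^{-1/2}:K_k<j\le K_k+2k\}\Big).$$
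Then $\sum a_j=\infty$. Also $a_j\to0$, since each $k$ affects only finitely many $j$. A link from $y^k$ to $x^k$ across $K_k+k$ must have $K<K_k$ or $L>K_k+2k$. In either case its weight is at least $\sqrt k$. Hence $D=\infty$.

Consider the sets $\mathcal O_k$ of Proposition 5.2 for this bound. Each $\mathcal O_k\cap\mathcal C_0$ is open in $\mathcal C_0$. To see that it is dense, fix $c\in\mathcal C_0$. For large $T$ we have $\sum_{j\le T}\|c_j\|<T\le B(T)$. Substituting the pattern in the periods $(T,T']$ then gives an element of $\mathcal O_k\cap\mathcal C_0$. Its distance from $c$ is at most $\sup_{j>T}\max(a_j,\|c_j\|)$, which tends to zero. Proposition 5.2 now gives (ii).

Finally, suppose some pair $x,y$ admits no constant $R$. We may then take $x^k=x$ and $y^k=y$ above, so that $d^+=\infty$. Since $\mathcal C(a)\subseteq\mathcal C_0$, Theorem 5.5 gives the "only if" part of (iii). $\square$

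**6.2 Example.** Consider a stock that changes by at most one unit per period, with growing storage capacity. For $0<\beta<1$ and $0\le\gamma\le1$, let
$$S_j=[0,j^\beta],\qquad Y_j=[-1,1],\qquad f_j(s,u)=s+u,\qquad a_j=j^{-\gamma},$$
where $(s,u)$ is feasible when $s+u\in S_j$. A state $s\in S_K$ reaches $t\in S_L$ exactly when $|s-t|\le L-K$. Thus (BTR) fails.

Let $\ell$ be the least positive integer with $\ell\ge(N+\ell)^\beta$, so that $\ell\sim N^\beta$. Then $(N,N+\ell)$ is a link for every pair, and $D_N\le\ell N^{-\gamma}$. Conversely, take $s_j(y)=0$ and $s_j(x)=j^\beta$. Every link from $y$ to $x$ across $N$ has $L-K\ge N^\beta$. Its first $\lceil N^\beta\rceil$ periods have weight at least $N^\beta(N+\lceil N^\beta\rceil)^{-\gamma}$. Hence $d_N(y,x)\sim D_N\sim N^{\beta-\gamma}$, and there are three regimes.

- If $\gamma>\beta$, every $c\in\mathcal C(a)$ has an overtaking optimum, and the exact worst-case rate is $N^{\beta-\gamma}$.
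- If $\gamma=\beta$, the least overtaking error is generically equal to $1$.
- If $\gamma<\beta$, every strategy generically has infinite overtaking error.

**6.3 Example.** Let $S_j=\{0\}\cup\{1/k:k>j\}$ for $j\ge1$. The first decision selects any state of $S_1$, and there are no later choices. In period $j\ge2$, the state $1/j$ moves to $0$ and all other states stay fixed.

Any two strategies eventually have the same states. Thus $d^+=0$ for every cost bound, and (TCR) holds for every cost sequence. On the other hand, a link from the strategy at $0$ to the strategy through $1/k$ must have $K=0$ or $L\ge k$. Letting $k\to\infty$ gives $D_N=A(0,N)$, so $D=\infty$. Hence (TCR) alone does not give existence, and the hypothesis of Corollary 5.6 cannot be dropped.

**6.4 Example.** Let there be two states at odd times and one state at even times, with all transitions allowed. Put $a_j=1$ for odd $j$ and $a_j=1/j$ for even $j$. Then $D_N\le1/(N+1)$, so $\emptyset\ne X^o=X^e$ throughout $\mathcal C(a)$. These costs need not tend to zero, and (TCR) fails for $c_j\equiv a_j$. Links extending beyond time $N$ are therefore needed in an exact condition.

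The qualitative content of Theorems 5.3, 5.5 and 6.1 can be collected as follows.

**6.5 Theorem.** *For any system as in section 2 and any cost bound $a$:*

*(i) $X^o\ne\emptyset$ for all $c\in\mathcal C(a)$ if and only if $D=0$.*

*(ii) $X^o=X^e$ for all $c\in\mathcal C(a)$ if and only if $d^+=0$. The same is true with $X^w$ in place of $X^e$.*

*(iii) $X^w=X^e$ for all $c\in\mathcal C(a)$ if and only if $d^-=0$.*

*(iv) $X^o\neq\emptyset$ for all $c\in\mathcal C_0$ if and only if (BTR) holds. In that case, $X^o=X^w=X^e$ for all $c\in\mathcal C_0$.*
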